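\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Formula \\ for the Threshold of Sufficient Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Knaeble, Osting, and Tshiaba showed that their threshold of sufficient randomness for causal inference is $T=1-|\phi|$, where $\phi$ is the correlation of a $2\times2$ table. Most of their proof is spent constructing and checking an optimal latent distribution. We show that the table itself supplies one. Take the exposure as the propensity and the conditional probability of disease as the risk, then contract the first and dilate the second about their means by the same factor. This gives a proof of a few lines that treats positive, negative, and zero association at once.
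\end{abstract}

\maketitle

\section{Introduction}
An exposure can be associated with a disease that it does not cause. This happens when the people most likely to be exposed are also the people most likely to fall ill. Such an explanation requires individuals to differ, both in their \emph{propensity} for the exposure and in their \emph{risk} of the disease. \citet[Theorem 3.1]{KOT21} determined how much they must differ. In their terminology, the greatest \emph{randomness} of a non-causal explanation of a $2\times2$ table is $T=1-|\phi|$.

\emph{Our aim is to prove this formula with almost no calculation.} One direction is the Cauchy--Schwarz inequality. The work lies in the other, which calls for a perfectly correlated propensity and risk that reproduce the table and stay strictly between $0$ and $1$. We start from the exposure indicator $e$ and the conditional probability of disease, $q=P(d=1\mid e)$. The pair $(e,q)$ meets every requirement except that $e$ takes the values $0$ and $1$. To repair this we pull $e$ slightly toward its mean and push $q$ away from its mean by the same factor. The means and the covariance are unchanged, and the pair still lies on a line.

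\subsection{Comparison to previous work}
The closest argument is the original one \citep[Appendix A.1]{KOT21}. From that paper we keep the moment form of the constraints, the Cauchy--Schwarz bound, and the idea of attaining the bound with two atoms. We replace the construction. The original atoms lie on a line of slope $\pm1$. Their weights are defined by two minima, each depending on the sign of the observed covariance, and their positions involve square roots. To place them in the square, the authors derive two-sided bounds on the covariance and match these, by cases, to the product of the minima. They then evaluate the means, the mixed moment, and the variances. Our construction needs no sign cases, covariance bounds, square roots, or variance computations. Its weights are the observed exposure frequencies, and its moments are inherited from the table.

The formula also appears in \citet{KOT23a} and is extended to measured covariates in \citet[Theorem 4.1]{KOT23b}. The variances of $e$ and $q$ within covariate levels occur in that extension as extreme values of the latent variances, so our starting pair is implicit there. We have not examined the proof printed in the former paper or the proof of that extension; the comparison above is with the 2021 proof.

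Representing a table by two latent classes is a classical topic. \citet{Gil} characterizes the tables for which it is possible, and \citet{HRS} construct binary common causes for correlated events. The reciprocal rescaling that we use is a familiar indeterminacy of latent class and factor models. Our contribution is to apply it to $(e,q)$, with an explicit factor that works for every table. The proof relies on no result from these papers.

\subsection{Outline}
Section~\ref{methods} recalls the definitions and Section~\ref{results} states the theorem. Section~\ref{applications} gives a numerical illustration, and Section~\ref{discussion} is a brief discussion. The complete proof is in Appendix~\ref{proofs}.

\section{Methods}
\label{methods}
The definitions in this section are those of \citet{KOT21}. The observed exposure $e$ and disease $d$ take values in $\{0,1\}$. Their table has cells $p_{ij}=P(e=i,d=j)$ and margins $p_e=p_{10}+p_{11}$ and $p_d=p_{01}+p_{11}$.

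\subsection{The randomness of a latent distribution}
Under the null hypothesis of no causal effect, an individual with propensity $p$ and risk $r$ receives the exposure and the disease independently, with probabilities $p$ and $r$. A population is described by a distribution $\mu$ of $(p,r)$ on $S=(0,1)^2$. Write $\sigma_p$ and $\sigma_r$ for the standard deviations under $\mu$, and $\sigma_{pr}$ for the covariance. The randomness of $\mu$ is $1-R_pR_r$, where
\[
R_p=\frac{\sigma_p}{\sqrt{E[p](1-E[p])}}
\qquad\text{and}\qquad
R_r=\frac{\sigma_r}{\sqrt{E[r](1-E[r])}}.
\]

\subsection{The threshold, $T$}
We call $\mu$ \emph{feasible} if it reproduces the table:
\begin{equation}
\label{feasible}
E[pr]=p_{11},\quad E[p(1-r)]=p_{10},\quad E[(1-p)r]=p_{01},\quad E[(1-p)(1-r)]=p_{00}.
\end{equation}
The threshold of sufficient randomness is
\begin{equation}
\label{threshold}
T=1-\min_{\mu\text{ feasible}}R_pR_r.
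\end{equation}

\begin{rem}
\label{zero}
The four integrands in \eqref{feasible} are positive on $S$. A table with a zero cell therefore has no feasible distribution on $S$, and \eqref{threshold} does not define $T$. So the original theorem tacitly concerns tables with four positive cells, and for these we work on the open square exactly as it does. For a table with a zero cell, and only then, we give \eqref{threshold} a meaning by allowing distributions on $[0,1]^2$.
\end{rem}

\section{Results}
\label{results}
The first assertion below is Theorem 3.1 of \citet{KOT21}. The second describes the minimizer with which we prove it.

\begin{theorem}
\label{main}
Let $p_e,p_d\in(0,1)$. Then
\[
T=1-|\phi|,\qquad\text{where}\quad
\phi=\frac{p_{11}p_{00}-p_{01}p_{10}}{\sqrt{p_e(1-p_e)\,p_d(1-p_d)}}.
\]
With $q=P(d=1\mid e)$ and $\eps=\min_{i,j}p_{ij}$, the minimum in \eqref{threshold} is attained by the joint distribution of
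\begin{equation}
\label{optimizer}
p=p_e+\frac{e-p_e}{1+\eps},\qquad r=p_d+(1+\eps)(q-p_d).
\end{equation}
\end{theorem}

\noindent See Appendix~\ref{a1} for the proof. Here $q$ is the random variable that equals $p_{11}/p_e$ when $e=1$ and $p_{01}/(1-p_e)$ when $e=0$.

Since \eqref{optimizer} assigns a propensity and a risk to each observed individual, the threshold is attained without passing to a larger population.

\begin{corollary}[Attainment on the observed population]
\label{finite}
Suppose that $p_e,p_d\in(0,1)$ and that the $p_{ij}$ are relative frequencies among $n$ individuals. Then $T$ is unchanged if the minimum in \eqref{threshold} is restricted to distributions consisting of $n$ equally weighted points, with repetition allowed.
\end{corollary}

\noindent See Appendix~\ref{a2} for the proof.

\section{Example application}
\label{applications}
\subsection{Which population would explain away the association of smoking with COPD?}
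Table~\ref{T1} shows the counts for smoking and chronic obstructive pulmonary disease (COPD) used in \citet[Section 4.2]{KOT21}. They give $p_e\approx0.6473$, $p_d\approx0.1376$, and $\eps=318/14166\approx0.0224$. The last two columns are the atoms of \eqref{optimizer}.

\begin{table}[ht]
\centering
\caption{Observed counts and an optimal latent distribution.}
\label{T1}
\begin{tabular}{lrrcccc}
\toprule
 & COPD & No COPD & Weight & $q$ & $p$ & $r$\\
\midrule
Nonsmokers ($e=0$) & 318 & 4,679 & 0.3527 & 0.0636 & 0.0142 & 0.0620\\
Smokers ($e=1$) & 1,631 & 7,538 & 0.6473 & 0.1779 & 0.9923 & 0.1788\\
\bottomrule
\end{tabular}
\end{table}

\noindent This population has $R_p\approx0.978$ and $R_r\approx0.162$. Its randomness is $1-R_pR_r\approx0.84$, which is the threshold reported there.

\section{Discussion}
\label{discussion}
The Cauchy--Schwarz bound is attained by every feasible distribution supported on a line, so we are free to choose the line. The original choice of slope $\pm1$ treats exposure and disease symmetrically, but one must then track which sides of the square the line meets. We give up the symmetry and stay near the regression line of $d$ on $e$. For a positive table that line always runs from the left side of the square to the right side, whatever the sign of the association. This is why no cases arise. Our minimizer is one of many, and it serves only to show that the bound is sharp. It is not an estimate of the true latent distribution.

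\subsection{Future directions}
The proof uses the fact that every function of a binary exposure is affine. This fails for an exposure with three or more numerical levels. It would be interesting to know which measure of association should then replace $\phi$.

\begin{thebibliography}{9}

\bibitem[Gilula(1979)]{Gil}
Z.~Gilula.
Singular value decomposition of probability matrices: Probabilistic aspects of latent dichotomous variables.
\emph{Biometrika}, 66(2):339--344, 1979.

\bibitem[Hofer-Szab\'o et~al.(1998)]{HRS}
G.~Hofer-Szab\'o, M.~R\'edei, and L.~E. Szab\'o.
On Reichenbach's common cause principle and Reichenbach's notion of common cause.
arXiv:quant-ph/9805066, 1998.

\bibitem[Knaeble et~al.(2021)]{KOT21}
B.~Knaeble, B.~Osting, and P.~Tshiaba.
Quantifying sufficient randomness for causal inference.
arXiv:2103.05692, 2021.

\bibitem[Knaeble et~al.(2023a)]{KOT23a}
B.~Knaeble, B.~Osting, and P.~Tshiaba.
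An asymptotic threshold of sufficient randomness for causal inference.
\emph{Stat}, 2023.

\bibitem[Knaeble et~al.(2023b)]{KOT23b}
B.~Knaeble, B.~Osting, and P.~Tshiaba.
Observational causality testing.
arXiv:2309.02621, 2023.

\end{thebibliography}

\appendix
\section{Mathematical proofs}
\label{proofs}

\subsection{Proof of Theorem~\ref{main}}
\label{a1}
Put $c=p_{11}-p_ep_d$, which equals $p_{11}p_{00}-p_{01}p_{10}$ because the cells sum to one. Expanding the products shows that \eqref{feasible} is equivalent to
\begin{equation}
\label{moments}
E[p]=p_e,\qquad E[r]=p_d,\qquad \sigma_{pr}=c.
\end{equation}
By the Cauchy--Schwarz inequality, every feasible distribution has $\sigma_p\sigma_r\ge|c|$, that is, $R_pR_r\ge|\phi|$. Equality holds if $r$ is an affine function of $p$. It therefore suffices to check three properties of the pair \eqref{optimizer}.

\medskip
\noindent\emph{(i) It satisfies \eqref{moments}.}
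Since $E[q]=p_{11}+p_{01}=p_d$ and $E[eq]=p_{11}$, the pair $(e,q)$ has means $p_e,p_d$ and covariance $c$. Scaling its two coordinates about their means by reciprocal factors preserves all three.

\medskip
\noindent\emph{(ii) The risk is affine in the propensity.}
The value of $p$ determines $e$, and hence $r$. As $p$ takes only two values, every function of $p$ is affine.

\medskip
\noindent\emph{(iii) It lies in the square.}
Rewrite \eqref{optimizer} as
\[
p=\frac{e+\eps p_e}{1+\eps},\qquad r=q+\eps(q-p_d).
\]
Each of $q$ and $1-q$ is a cell divided by a probability, so $\eps\le q\le1-\eps$. If $\eps>0$, then $0<e+\eps p_e<1+\eps$ and $|r-q|<\eps$, so $(p,r)\in(0,1)^2$. If $\eps=0$, which is the setting of Remark~\ref{zero}, then $(p,r)=(e,q)\in[0,1]^2$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{finite}}
\label{a2}
Give each of the $n$ individuals the point \eqref{optimizer} determined by their own exposure, with weight $1/n$. The resulting distribution is the minimizer of Theorem~\ref{main}.
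\hfill$\blacksquare$

\end{document}
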